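# Sharp limits of polynomial filtering for a scalar Gauss–Markov signal with time-correlated noise and deception attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares (LS) quadratic filters reduce the damage caused by random deception attacks, and raising their degree is the natural way to improve them. We determine, up to constant factors, what this can achieve in the following setting. A stationary scalar Gauss–Markov signal is sampled with period $\Delta$, through a constant gain and with Gauss–Markov additive noise. With fixed probability, each measurement is replaced by independent attack noise whose law is known, has zero mean and has finite moments. Performance is measured by the excess mean squared error over the attack-free Kalman filter.

The optimal filter has excess of order $\Delta$. The best linear filter applied to any number of powers of the individual observations has excess of order $\sqrt\Delta$. For arbitrary polynomials of degree $d$, the excess is at least of order $\Delta+\sqrt\Delta/d$ under every such attack law, and this order is attained for finitely supported laws. For Gaussian and Laplace attacks, the exact orders are $\Delta+\sqrt\Delta\,d^{-3/4}$ and $\Delta+\sqrt\Delta\,(\log(d+1))^{-3/2}$. For stretched exponential attacks, no degree improves on the order of the linear filter. All bounds are uniform in $d$ and $\Delta$.

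## 1. Introduction

A deception attack replaces a measurement by a false value without the receiver's knowledge. The resulting observations are not Gaussian, and the optimal filter is expensive to compute. Caballero-Águila and Linares-Pérez [1] propose a compromise for systems with random parameter matrices and time-correlated noise. They append to each observation its Kronecker square and derive the LS linear estimator from the augmented data. Their simulations show a clear gain over the linear filter. This raises two questions: how much of the possible gain does such a filter capture, and what degree would capture the rest?

Polynomial filtering goes back at least to [2, 3]. The filters of [3] have arbitrary degree and include products of observations within a finite window. Covariance-based filters of arbitrary degree for uncertain observations appear in [4], feedback quadratic filters in [5], and optimal linear filters for polynomial processes in [6]. These works construct estimators within prescribed classes. Non-polynomial filters for randomly replaced measurements are studied in [7, 8], where [8] even allows adversarial replacement values.

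Less is known about the distance between a polynomial estimator and the optimal one. The closest quantitative result we know is static: for a scalar Gaussian channel with suitable compactly supported inputs, the approximation error decays faster than any power of the degree [9]. Lower bounds for low-degree estimators are available for high-dimensional planted problems [10]. We know of no earlier matching bounds, in the degree and the sampling period, for filtering under attacks.

We obtain such bounds for a scalar instance of the model of [1]. We follow the dependence on the sampling period because fast sampling is the reason given in [1] for considering time-correlated noise. Under the hypotheses of Section 2, the contributions are these.

*(a)* The augmentation method of [1], with Kronecker powers of any order, improves the excess error of the linear filter by at most a constant factor. The optimal filter improves it by a factor of order $\Delta^{-1/2}$.

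*(b)* A lower bound is proved for all polynomials of degree $d$, with unlimited memory and all products across time, under every admissible attack law.

*(c)* Explicit estimators attain this bound for every finitely supported attack law, including the one used in [1].

*(d)* The exact order is also found for densities with Gaussian-type, exponential-type and stretched exponential tails. The degree needed to approach the optimal excess can be polynomial in $1/\Delta$, exponential in $\Delta^{-1/3}$, or infinite.

Several tools are classical. Restricting Fisher information to a polynomial space is an idea of Kagan [11]. Proposition 3.2 combines Hoeffding's projection [12] with the integration by parts behind weighted van Trees inequalities [13]. Proposition 3.3 contains standard types of estimates from weighted approximation theory [14, 15]; see [16] for recent work on the Laplace weight. Proofs are included in the forms needed here.

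Section 2 fixes the model. Section 3 formulates the problem and collects the tools. Section 4 states the theorems and describes the estimators, Section 5 applies them to the attack of [1], and Section 6 concludes. The proofs occupy five appendices.

*Notation.*

| Symbol | Meaning |
|---|---|
| $c,\ C$ | Positive constants that may depend on the model parameters and the attack law, but not on $d$ or $\Delta$ |
| $a\asymp b$ | $cb\le a\le Cb$ |
| $\lVert X\rVert_r$ | $L^r$ norm of a random variable |
| $\lVert\chi\rVert$ | $L^2$ norm of a function under the standard normal law |
| $\delta_t$ | Unit mass at $t$ |
| $z^{k\to t}$ | The sequence $z$ with its $k$th entry replaced by $t$ |
| $\Lambda_d$ | $\sum_{j=1}^d j^{-1/\alpha}$, for a given $\alpha\in(0,2]$ |

## 2. Observation model

The actual measurements $z_k$ and the available observations $y_k$ are
$$z_k=x_k+v_k,\qquad y_k=(1-\lambda_k)z_k+\lambda_kw_k,\qquad k\in\mathbb Z. \tag{1}$$
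A constant nonzero gain can be absorbed into $x_k$. We impose four hypotheses.

*(H1)* $x_k=x(k\Delta)$ and $v_k=v(k\Delta)$, with $0<\Delta\le1$. Here $x(\cdot)$ and $v(\cdot)$ are stationary zero-mean Ornstein–Uhlenbeck processes with covariances $\sigma_x^2e^{-\kappa_x|t|}$ and $\sigma_v^2e^{-\kappa_v|t|}$, where $\kappa_x,\kappa_v,\sigma_x>0$ and $\sigma_v\ge0$.

*(H2)* The $\lambda_k$ are independent Bernoulli variables with mean $p\in(0,1)$. We write $q=1-p$.

*(H3)* The $w_k$ are independent with a common law $\nu$, which has zero mean and finite moments of all orders.

*(H4)* The processes $x$, $v$, $\lambda$ and $w$ are mutually independent. The parameters and $\nu$ are known and do not vary with $\Delta$.

After a common change of scale we may assume $Ez_k^2=1$. With $\rho=e^{-\kappa_x\Delta}$ and $D=e^{-\kappa_v\Delta}$,
$$x_k=\rho x_{k-1}+u^x_{k-1},\qquad v_k=Dv_{k-1}+u^v_{k-1},$$
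where $u^x$ and $u^v$ are Gaussian white noises. Thus (1) is an instance of the model of [1].

For $0<\alpha<2$, we say that $\nu$ has **type $\alpha$** if it has a density $\varrho$ with
$$c_1e^{-c_2|t|^\alpha}\le\varrho(t)\le c_3e^{-c_4|t|^\alpha},\qquad t\in\mathbb R,$$
for some positive constants $c_i$. It has **type 2** if $\varrho(t)\le c_3e^{-c_4t^2}$ everywhere and $\varrho\ge c_1$ on some open interval.

**Remark 1.** Gaussian and uniform laws have type 2, and the Laplace law has type 1. The order of $\Lambda_d$ is $d^{1-1/\alpha}$ for $\alpha>1$, $\log(d+1)$ for $\alpha=1$, and $1$ for $\alpha<1$.

## 3. Least-squares polynomial estimation

By stationarity, it suffices to estimate $x_0$ from $(y_k)_{k\le0}$. We compare three classes:

- $\mathcal A$, all square-integrable functions of these observations;
- $\mathcal P_d$, the polynomials of total degree at most $d\ge1$ in finitely many of them;
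- $\mathcal S$, the finite sums $\sum_kf_k(y_k)$ of univariate polynomials of arbitrary degree.

At every time, the filter of [1] is a shift of an element of $\mathcal S\cap\mathcal P_2$. Its extensions to higher Kronecker powers remain in $\mathcal S$.

Let $\widehat x^\circ_k=E[x_k\mid z_j,\ j\le k]$ be the attack-free Kalman filter, and let $\Sigma^\circ$ be its error variance. For each class $\mathcal C$, put
$$\mathcal E(\mathcal C)=\inf_{f\in\mathcal C}E(f-x_0)^2-\Sigma^\circ,\qquad \mathcal R(\mathcal C)=\inf_{f\in\mathcal C}E(f-z_0)^2 .$$

**Remark 2.** The excess $\mathcal E$ is the part of the error caused by the attacks. If $\sigma_v=0$, it is the whole error.

### 3.1. Reduction to the current measurement

The attack-free filter gives weight of order one to the current measurement, and weight $O(\Delta)$ to each earlier one. This leads to the following reduction.

**Proposition 3.1.** *Under (H1)–(H4), there is $K\in[c,1]$ such that, with $\theta=(1-K)\rho+KD$ and*
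$$\ell=q^{-1}K(\theta-D)\sum_{j\ge1}\theta^{j-1}y_{-j},$$
*one has $\|\widehat x_0^\circ-Kz_0-\ell\|_2\le C\sqrt\Delta$. Moreover, each of the three classes satisfies*
$$\mathcal E(\mathcal C)\asymp\mathcal R(\mathcal C)+\Delta .$$

*Proof.* See Appendix A. ∎

### 3.2. Inequalities for polynomial estimators

Let $f$ be a polynomial in finitely many observations, and let $z=(z_k)_{k\in\mathbb Z}$. Define
$$R=E(f-z_0)^2,\qquad g(z)=E[f\mid z],\qquad g_{k,t}(z)=g(z)-g(z^{k\to t}).$$
Given $z$, the observations are independent, with laws $q\delta_{z_k}+p\nu$. Hence $g$ is a polynomial whose degree does not exceed that of $f$.

**Proposition 3.2.** *Assume (H1)–(H4).*

*(a) One has*
$$E(g-z_0)^2+\frac pq\sum_k\int E g_{k,t}^2\,\nu(dt)\le R. \tag{2}$$

*(b) Let $\chi$ be a polynomial or a smooth compactly supported function, with $E\chi(z_0)=1$. Suppose that $J_0\le J_1$ and*
$$\|\chi\|^2\le J_0,\qquad\|\chi'\|^2\le J_1,\qquad\sum_k\big(E[\chi(z_k)\partial_kg]\big)^2\le J_1R.$$
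*Then*
$$1\le CR\big(J_1+\sqrt{J_0J_1/\Delta}\big), \tag{3}$$
*where $C$ does not depend on $f$, $\chi$, $J_0$ or $J_1$.*

*Proof.* See Appendix B. ∎

The next proposition says that, under the weight $e^{-|t|^\alpha}$, polynomials of degree $d$ resolve distances of order $1/\Lambda_d$.

**Proposition 3.3.** *(a) Fix $\alpha\in(0,2]$ and $\beta,r>0$. Every real polynomial $P$ of degree at most $d$ satisfies*
$$\frac{P(t)^2}{\Lambda_d}+\frac{P'(t)^2}{\Lambda_d^3}\le C_{\alpha,\beta,r}\int P(u)^2e^{-\beta|u|^\alpha}du,\qquad |t|\le r. \tag{4}$$

*(b) Let $\alpha\in[1,2]$, let $m\ge1$ be an integer, and let $\epsilon\in(0,1]$. There are a polynomial $\phi=\phi_{m,\epsilon}$ of degree at most $2(m-1)$ and a number $B\asymp\epsilon^{1/\alpha}\Lambda_m$ such that, for real $u$,*
$$0\le\phi(u)\le e^{\epsilon|u|^\alpha}\min\{1,(Bu)^{-2}\},\qquad|1-\phi(u)|\le9e^{\epsilon|u|^\alpha}B|u|. \tag{5}$$
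*The constants in the estimate of $B$ depend only on $\alpha$.*

*Proof.* See Appendix C. ∎

## 4. Error bounds and estimation algorithms

**Theorem 4.1.** *Under (H1)–(H4), the following hold for every attack law, uniformly in $d\ge1$ and $0<\Delta\le1$:*

*(a)* $\mathcal E(\mathcal A)\asymp\Delta$;

*(b)* $\mathcal E(\mathcal S)\asymp\mathcal E(\mathcal P_1)\asymp\sqrt\Delta$;

*(c)* $\mathcal E(\mathcal P_d)\ge c\,(\Delta+\sqrt\Delta/d)$.

**Theorem 4.2.** *Assume (H1)–(H4), and let $\nu$ have finite support or type $\alpha\in(0,2]$. Then, uniformly in $d\ge1$ and $0<\Delta\le1$,*
$$\mathcal E(\mathcal P_d)\asymp\Delta+\gamma_d\sqrt\Delta,\qquad
\gamma_d=\begin{cases}d^{-1}&\text{if $\nu$ has finite support},\\ \Lambda_d^{-3/2}&\text{if $\nu$ has type $\alpha$}.\end{cases}$$

*Proof of both theorems.* See Appendix D for the lower bounds and Appendix E for the upper bounds. ∎

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, fix a sufficiently large constant $M$. As $\Delta\to0$, the least degree for which $\mathcal E(\mathcal P_d)\le M\mathcal E(\mathcal A)$ behaves as follows.*

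| Attack law | Order of $\gamma_d$ | Least degree |
|---|---|---|
| Finite support | $d^{-1}$ | $\Theta(\Delta^{-1/2})$ |
| Type 2 (Gaussian, uniform) | $d^{-3/4}$ | $\Theta(\Delta^{-2/3})$ |
| Type $\alpha\in(1,2)$ | $d^{-3(\alpha-1)/(2\alpha)}$ | $\Theta(\Delta^{-\alpha/(3\alpha-3)})$ |
| Type 1 (Laplace) | $(\log(d+1))^{-3/2}$ | $\exp\Theta(\Delta^{-1/3})$ |
| Type $\alpha<1$ | $1$ | No degree suffices |

*Proof.* By the two theorems, $\gamma_d\le\sqrt\Delta$ is sufficient when $M$ is large, and $\gamma_d\le CM\sqrt\Delta$ is necessary. ∎

**Remark 3.** The exponent $3/2$ has a simple interpretation. A false value lands within the resolution $1/\Lambda_d$ of the true one with probability of order $1/\Lambda_d$. It then causes a squared error of order $\Lambda_d^{-2}$. Averaging $n$ observations leaves an error of order $\Lambda_d^{-3}/n$ and adds a tracking error of order $n\Delta$. Theorem 4.2 shows that no polynomial improves on the balance of these two terms.

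### 4.1. Computational procedure

For type $\alpha<1$, a linear filter already has the optimal order. For the other laws in Theorem 4.2 we use the construction below. Write $Y_j=y_{-j}$ for $j\ge0$. The small constant $\epsilon$ and the large integer $n_0$ are chosen in Appendix E, which also treats degrees outside the stated ranges.

*1) Corrected empirical measures.* For a block $I$ of indices, form
$$\widehat\mu_I=\frac1{q|I|}\sum_{j\in I}(\delta_{Y_j}-p\nu),\qquad \overline Y_I=\int t\,\widehat\mu_I(dt)=\frac1{q|I|}\sum_{j\in I}Y_j .$$

*2) Cascade.* Estimate $z_0$ by
$$\widehat z=\sum_{l=1}^LU_1\cdots U_{l-1}T_l+U_1\cdots U_LF. \tag{6}$$
Level $l$ contributes $T_l$ and passes the weight $U_l$ to older data. It uses the polynomial $\phi_l=\phi_{m_l,\epsilon_l}$ of Proposition 3.3(b), whose scale we call $B_l$.

*2a) Type $\alpha\in[1,2]$, with $\Lambda_d^3\Delta\le1$.* Set
$$L=\lceil\log_2\Lambda_d\rceil,\quad n=n_0+\lceil(\Lambda_d^3\Delta)^{-1/2}\rceil,\quad m_l=\lceil2^{-l}d/6\rceil,\quad\epsilon_l=2^{-l}\epsilon .$$
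Cut the indices $0,1,2,\dots$ into consecutive blocks $I_1,I_2,\dots$ of length $n$. Put
$$\widehat M_l=\widehat\mu_{I_{4l-3}}\otimes\cdots\otimes\widehat\mu_{I_{4l}},\qquad W_l(t_1,\dots,t_4)=\prod_{i=2}^4\phi_l(t_1-t_i),$$
$$T_l=\int t_1W_l\,d\widehat M_l,\qquad U_l=1-\int W_l\,d\widehat M_l,\qquad F=\overline Y_{I_{4L+1}} .$$
Thus a value is accepted when three other observations confirm it. Since $\deg W_l<2^{-l}d$, the degree of $\widehat z$ is less than $d+1$.

*2b) Finite support $A$, with $2d_0\le d\le\Delta^{-1/2}$.* Here $d_0$ is the degree of
$$\psi(u)=u\prod_{b\in(A-A)\setminus\{0\}}(1-u/b).$$
Use $\alpha=2$ in Proposition 3.3(b), and set
$$h=d^{-1/2},\quad n=\lceil h/\sqrt\Delta\,\rceil,\quad N=\lceil\Delta^{-1/2}\rceil,\quad m_l=\Big\lceil\frac{d}{8|A|l^2}\Big\rceil,\quad\epsilon_l=\frac{\epsilon}{l^2}.$$
Let $\bar p=(1+p)/2$, and let $L$ be the least integer with $\bar p^L\le h^3$. Define
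$$\Phi_l(t)=1-\prod_{a\in A}\big(1-\phi_l(t-a)\big),\qquad U_l=\Phi_l(Y_{l-1}),\qquad T_l=(1-U_l)Y_{l-1}.$$
Let $I=\{L,\dots,L+n-1\}$, let $I'$ consist of the next $N$ indices, and take
$$F=\overline Y_{I'}+\int\psi(t-\overline Y_{I'})\,\widehat\mu_I(dt).$$
Since $\deg\Phi_l\le d/(4l^2)$ and $\deg F\le d_0$, the degree of $\widehat z$ is at most $d$.

*3) Signal estimate.* Output $K\widehat z+\ell$, with $K$ and $\ell$ from Proposition 3.1. The linear term $\ell$ is computed by a first-order recursion, and it can be truncated with arbitrarily small loss.

## 5. Illustrative example

The simulation in [1] uses the attack law
$$\Pr(w_k=-8)=1/8,\qquad\Pr(w_k=8/7)=7/8 .$$
Take this law, $p=1/2$, a constant gain and stationary initial conditions. The choices $\kappa_x=-\log0.95$ and $\kappa_v=-\log0.75$ give the transition coefficients of [1] at $\Delta=1$. The polynomial in step 2b is $\psi(u)=u\big(1-(7u/64)^2\big)$.

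As $\Delta\to0$, the steady-state linear and quadratic filters both have excess of order $\sqrt\Delta$. So does the best polynomial filter of any fixed degree. The optimal excess has order $\Delta$, and reaching that order requires both products across time and a degree of order $\Delta^{-1/2}$.

The required degree cannot be read from the moments used in [1]. The standard normal law has the same first four moments as the law with masses $1/6,\ 2/3,\ 1/6$ at $-\sqrt3,\ 0,\ \sqrt3$. These two attacks give the same quadratic filter and the same error. Yet the first requires degree $\Theta(\Delta^{-2/3})$ and the second only $\Theta(\Delta^{-1/2})$.

## 6. Conclusion

For model (1), adding powers of individual observations changes the cost of the attacks by at most a constant factor. General polynomials of degree $d$ reduce it by at most a factor of order $d$. For the laws covered by Theorem 4.2, the best possible reduction is determined up to constants and is attained by explicit estimators.

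The results concern scalar filtering with a constant gain, and the constants have not been optimized. Exact orders for vector measurements, random gains and fixed-point smoothing are not established here.

## Appendix A. Proof of Proposition 3.1

Put $\widetilde x_k=x_k-\widehat x_k^\circ$. The attack-free error in estimating $v_k$ is $-\widetilde x_k$, so $\Sigma^\circ\le\min(\sigma_x^2,\sigma_v^2)$. The innovation is
$$\eta_k=z_k-Dz_{k-1}-(\rho-D)\widehat x^\circ_{k-1}=(\rho-D)\widetilde x_{k-1}+u^x_{k-1}+u^v_{k-1}.$$
Hence $E\eta_k^2\asymp\Delta$. We have $\widehat x_k^\circ=\rho\widehat x^\circ_{k-1}+K\eta_k$, where
$$K\,E\eta_k^2=\rho(\rho-D)\Sigma^\circ+(1-\rho^2)\sigma_x^2\ge\sigma_x^2\min(1-\rho^2,\,1-\rho D),$$
$$(1-K)E\eta_k^2=D(D-\rho)\Sigma^\circ+(1-D^2)\sigma_v^2\ge0 .$$
Therefore $c\le K\le1$, and $\theta$ lies between $\rho$ and $D$.

Iterating $\widehat x_k^\circ=\theta\widehat x^\circ_{k-1}+K(z_k-Dz_{k-1})$ gives
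$$\widehat x_0^\circ=Kz_0+K(\theta-D)\sum_{j\ge1}\theta^{j-1}z_{-j}.$$
The variables $y_k/q-z_k$ are centered and uncorrelated, with bounded variance. Thus
$$E(\widehat x_0^\circ-Kz_0-\ell)^2\le C\frac{(\theta-D)^2}{1-\theta^2}\le C\Delta .$$

Every estimator $f$ is a function of $(z_k)_{k\le0}$, $\lambda$ and $w$. By (H4),
$$E(f-x_0)^2=\Sigma^\circ+E(f-\widehat x_0^\circ)^2 .$$
Each class is a linear space whose closure contains $\ell$. Consequently,
$$\big|\sqrt{\mathcal E(\mathcal C)}-K\sqrt{\mathcal R(\mathcal C)}\big|\le C\sqrt\Delta .$$
On $\{\lambda_0=1\}$, the estimator depends only on $(z_k)_{k<0}$, $\lambda$ and $w$, which are jointly independent of $\eta_0$. Hence $\mathcal E(\mathcal C)\ge pK^2E\eta_0^2\ge c\Delta$. The last two bounds give the claim. ∎

## Appendix B. Proof of Proposition 3.2

*(a)* Let $f_k(t)=E[f(y^{k\to t})\mid z]$, which does not depend on $z_k$. Then $g=qf_k(z_k)+p\int f_k\,d\nu$, and so $g_{k,t}=q\big(f_k(z_k)-f_k(t)\big)$.

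Given $z$, the centered variables $f_k(y_k)-g$ are the projections of $f-g$ onto mutually orthogonal subspaces. A variance is half the mean squared difference of two independent copies. Therefore
$$\operatorname{Var}(f\mid z)\ge\sum_k\operatorname{Var}(f_k(y_k)\mid z)\ge pq\sum_k\int\big(f_k(z_k)-f_k(t)\big)^2\nu(dt).$$
Since $R=E(g-z_0)^2+E\operatorname{Var}(f\mid z)$, inequality (2) follows.

*(b)* Let $n=\lceil\sqrt{J_0/(J_1\Delta)}\,\rceil$, so that $n\Delta\le2$. Restrict $z$ to a finite interval of indices containing $[-n,n]$ and all variables of $g$. Let $\Sigma$ be its covariance matrix, and define
$$h_k=(1-|k|/n)_+,\qquad V_k=h_k\chi(z_k),\qquad \mathsf D=V^T\Sigma^{-1}z-\sum_k\partial_kV_k .$$
Gaussian integration by parts gives $E[e\,\mathsf D]=E[V^T\nabla e]$ for smooth $e$ that, with its gradient, has polynomial growth. Taking $e=\mathsf D$ and integrating by parts once more yields
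$$E\mathsf D^2=E[V^T\Sigma^{-1}V]+\sum_{k,l}E[\partial_lV_k\,\partial_kV_l].$$
Only the diagonal terms of the last sum are nonzero, so it is at most $2nJ_1$.

The matrix $\Sigma$ dominates the covariance matrix of $x$, and $V$ vanishes at the first index. The autoregressive form of $x$ therefore gives
$$V^T\Sigma^{-1}V\le\frac1{\sigma_x^2(1-\rho^2)}\sum_k(V_{k+1}-\rho V_k)^2 .$$
This sum has at most $2n$ nonzero terms, and
$$V_{k+1}-\rho V_k=h_{k+1}\big(\chi(z_{k+1})-\chi(z_k)\big)+(h_{k+1}-\rho h_k)\chi(z_k).$$
Here $|h_{k+1}-\rho h_k|\le1/n+C\Delta\le C/n$. Let $\chi_j$ be the coefficients of $\chi$ in the orthonormal Hermite basis, and let $\rho_z=Ez_0z_1$. Then
$$E\big(\chi(z_{k+1})-\chi(z_k)\big)^2=2\sum_j(1-\rho_z^j)\chi_j^2\le2(1-\rho_z)\|\chi'\|^2\le C\Delta J_1 .$$
It follows that $E\mathsf D^2\le C\big(nJ_1+J_0/(n\Delta)\big)$.

Finally, take $e=g-z_0$. Since $EV_0=1$ and $Ee^2\le R$,
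$$1=\sum_kh_kE[\chi(z_k)\partial_kg]-E[e\,\mathsf D]\le\sqrt{2nJ_1R}+\sqrt{R\,E\mathsf D^2}.$$
Squaring and inserting the value of $n$ proves (3). ∎

## Appendix C. Proof of Proposition 3.3

*(a)* Normalize the integral in (4) to one, and put $\tau=d^{1/\alpha}$. Expansion in Legendre polynomials gives
$$\max_{[-\tau,\tau]}P^2\le\frac{(d+1)^2}{2\tau}\int_{-\tau}^\tau P^2\le\frac{(d+1)^2}{2\tau}e^{\beta d}.$$
By Chebyshev's growth inequality, $|P(u)|\le(2|u|/\tau)^d\max_{[-\tau,\tau]}|P|$ for $|u|>\tau$. Define
$$Q(u)=\begin{cases}\beta|u|^\alpha,&|u|\le\tau,\\ \beta d+2\log(d+1)+(2d+2)\log(2|u|/\tau),&|u|>\tau.\end{cases}$$
Then $P^2e^{-Q}\le\tau/(8u^2)$ for $|u|>\tau$, so $\int P^2e^{-Q}\le2$. Moreover,
$$\int_1^\infty\frac{Q(u)}{u^2}\,du\le\frac\beta\alpha\int_1^ds^{-1/\alpha}ds+\frac{Cd}\tau\le C\Lambda_d .$$
Also $Q\le C$ on $[-2r-2,2r+2]$, because $\tau<2r+2$ holds for only finitely many $d$.

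Let $\zeta=\xi+i\eta$, with $|\xi|\le r+1$ and $0<\eta\le1/\Lambda_d$. Let $\omega$ be the probability measure with density $\eta/\big(\pi((u-\xi)^2+\eta^2)\big)$. The preceding bounds give
$$\int Q\,d\omega\le C+C\eta\Lambda_d\le C.$$
The Poisson formula, applied to each linear factor of $P$, gives $\log|P(\zeta)|\le\int\log|P|\,d\omega$. By Jensen's inequality,
$$|P(\zeta)|^2\le e^{\int Q\,d\omega}\int P^2e^{-Q}d\omega\le C/\eta .$$
By conjugation, the bound $C/|\eta|$ also holds below the real axis. On the circle $\zeta=t+e^{i\vartheta}/\Lambda_d$ we therefore have
$$|P(\zeta)|\le C\Lambda_d^{1/2}|\sin\vartheta|^{-1/2}.$$
The right side is integrable in $\vartheta$. Cauchy's formulas for $P(t)$ and $P'(t)$ now give (4).

*(b)* Put $\beta=(\epsilon/\pi)^{1/\alpha}$. For $1\le j\le m$, let $b_j=\beta/j$ if $\alpha=1$, and $b_j=\beta m^{-1/\alpha}$ if $\alpha>1$. Define
$$B=\sum_jb_j,\qquad\Psi(u)=\prod_j(1+ib_ju),\qquad\phi(u)=\Big(\frac{\Psi(u)-\Psi(-u)}{2iBu}\Big)^2 .$$
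The degree of $\phi$ and the order of $B$ are as stated, and $\phi(0)=1$.

For real $u$ we have $|\Psi(u)|^2\le e^{\epsilon|u|^\alpha}$. For $\alpha=1$ this follows from the product formula for $\sinh$. For $\alpha>1$ it follows from $\log(1+s^2)\le2|s|^\alpha$. Furthermore,
$$\phi(u)=|\Psi(u)|^2\,\frac{\sin^2\vartheta(u)}{(Bu)^2},\qquad\vartheta(u)=\sum_j\arctan(b_ju),\qquad|\vartheta(u)|\le B|u| .$$
This proves the first part of (5), and also the second part when $B|u|\ge1$.

On the complex circle $|u|=1/B$ we have $|\Psi(u)|\le e$, and hence $|\phi(u)|\le e^2$. The Schwarz lemma gives $|\phi(u)-1|\le(1+e^2)B|u|$ inside that circle. ∎

## Appendix D. Proof of the lower bounds

Proposition 3.1 supplies the lower bound $c\Delta$ for every class. It remains to bound $R=E(f-z_0)^2$ when the other term in the claimed bound is the larger one.

**The class $\mathcal S$.** Here $g=\sum_kg_k(z_k)$. For every $t$,
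$$\big(Eg_k'(z_k)\big)^2=\big(E[z_kg_k(z_k)]\big)^2\le\operatorname{Var}g_k(z_k)\le Eg_{k,t}^2 .$$
By (2), we can apply (3) with $\chi=1$, $J_0=1$ and $J_1=\max(1,q/p)$. This gives $R\ge c\sqrt\Delta$. The bound also applies to $\mathcal P_1\subset\mathcal S$.

**An estimate for $\mathcal P_d$.** By Gaussian regression, $P_k(u)=E[\partial_kg\mid z_k=u]$ is a polynomial of degree at most $d$. So is $u\mapsto E[g_{k,t}\mid z_k=u]$, and its squared Gaussian norm is at most $Eg_{k,t}^2$.

The polynomial $g_{k,t}$ is divisible by $z_k-t$, and the quotient equals $\partial_kg$ on $\{z_k=t\}$. Hence the derivative of $u\mapsto E[g_{k,t}\mid z_k=u]$ at $u=t$ is $P_k(t)$. Inequality (4) with the Gaussian weight gives
$$P_k(t)^2\le C_r\,d^{3/2}\,Eg_{k,t}^2,\qquad|t|\le r. \tag{7}$$

**Arbitrary attack law.** Fix $r$ with $\nu([-r,r])\ge1/2$. By (2), some $t\in[-r,r]$ satisfies $\sum_kEg_{k,t}^2\le2qR/p$.

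Let $\chi$ be the polynomial of degree at most $d$ such that $E[\chi(z_0)P(z_0)]=P(t)$ for all $P$ of degree at most $d$. Then $E\chi(z_0)=1$, and $\|\chi\|^2\le C\sqrt d$ by (4). The Hermite expansion gives $\|\chi'\|^2\le d\|\chi\|^2$. Also $E[\chi(z_k)\partial_kg]=P_k(t)$.

By (7), we may take $J_0=C\sqrt d$ and $J_1=Cd^{3/2}$ in (3). This gives
$$1\le CR\big(d^{3/2}+d/\sqrt\Delta\big).$$
For $d\le\Delta^{-1/2}$, it follows that $R\ge c\sqrt\Delta/d$. This proves Theorem 4.1(c) and the lower bound for finite support.

**Type 2.** Fix a smooth $\chi\ge0$ with $E\chi(z_0)=1$, supported in a bounded interval on which $\varrho\ge c_1$. Jensen's inequality and (7) give
$$\big(E[\chi(z_k)\partial_kg]\big)^2\le E[\chi(z_k)P_k(z_k)^2]\le Cd^{3/2}\int Eg_{k,t}^2\,\nu(dt).$$

**Type $\alpha<2$.** Fix a smooth $\chi$ supported in $[-1,1]$, with $E\chi(z_0)=1$. For fixed $z$ with $|z_k|\le1$, apply (4) to the polynomial $t\mapsto g_{k,t}(z)$. Its derivative at $t=z_k$ is $-\partial_kg(z)$. The lower bound on $\varrho$ then yields
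$$\big(E[\chi(z_k)\partial_kg]\big)^2\le C\Lambda_d^3\int Eg_{k,t}^2\,\nu(dt).$$

In both of the last two cases, (2) permits $J_0=C$ and $J_1=C\Lambda_d^3$. When $\Lambda_d^3\Delta\le1$, inequality (3) gives $R\ge c\sqrt\Delta\,\Lambda_d^{-3/2}$. ∎

## Appendix E. Proof of the upper bounds

By Proposition 3.1 it suffices to estimate $z_0$. We may assume that $\Delta$ is below a small constant, since the bounds are otherwise trivial.

### E.1. Preliminary estimates

Write $Z_j=z_{-j}$, and set
$$S=\sup_{-1\le s\le0}|x(s)+v(s)|,\qquad\Omega_m=\max_{0\le j\le m}|Z_j-z_0| .$$
All windows used below satisfy $m\Delta\le1$. For such $m$, for $r\ge2$ and for small $\epsilon'>0$,
$$\|\Omega_m\|_r\le C\sqrt{rm\Delta},\qquad E[\Omega_m^r\mid z_0]^{1/r}\le C(1+|z_0|)\sqrt{rm\Delta},\qquad E[e^{\epsilon'S^2}\mid z_0]\le Ce^{2\epsilon'z_0^2}. \tag{8}$$

To see this, reverse time and write $x(s)=e^{-\kappa_xs}\big(x(0)+\sigma_x\mathsf W(e^{2\kappa_xs}-1)\big)$ with $\mathsf W$ a Brownian motion, and likewise for $v$. The reflection principle gives $\|\sup_{s\le t}|z(s)-z_0|\,\|_r\le C\sqrt{rt}$ for $t\le1$. Since $0\le1-E[z(s)z_0]\le Cs$, the same bound holds for the process $z(s)-E[z(s)z_0]\,z_0$, which is independent of $z_0$. All three inequalities follow.

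Next, let $\widehat M$ be the product of the measures $\widehat\mu_I$ of $k\le4$ disjoint blocks of length $n$, and let $\varphi$ be a polynomial. Given $z$, the mean of $\int\varphi\,d\widehat M$ is the average of $\varphi(Z_{j_1},\dots,Z_{j_k})$ over tuples with one index in each block. Moreover,
$$\operatorname{Var}\Big(\int\varphi\,d\widehat M\;\Big|\;z\Big)\le\frac Cn\max_{j_1,\dots,j_k}\int\varphi^2\,d\bigotimes_{i=1}^k(\delta_{Z_{j_i}}+\nu). \tag{9}$$
Indeed, $\int\varphi\,d\widehat M$ is an average of $n^k$ terms. By Cauchy–Schwarz, the conditional second moment of each term is at most $C$ times the corresponding integral in (9). Terms with no common index are conditionally independent, and each tuple meets at most $kn^{k-1}$ tuples.

With $\varphi(t)=t$ and $I=\{0,\dots,n-1\}$, we obtain $E(\overline Y_I-z_0)^2\le C(n\Delta+1/n)$. The choice $n=\lceil\Delta^{-1/2}\rceil$ completes Theorem 4.1(b) and the case $\alpha<1$ of Theorem 4.2.

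For the cascade (6), put $X_l=T_l-(1-U_l)z_0$ for $l\le L$, and $X_{L+1}=F-z_0$. Telescoping gives
$$\widehat z-z_0=\sum_{l=1}^{L+1}U_1\cdots U_{l-1}X_l. \tag{10}$$
Different levels use disjoint observations, so they are independent given $z$.

### E.2. Attack laws of type $\alpha\in[1,2]$

If $\Lambda_d^3\Delta>1$, replace $d$ by the largest $d'$ with $\Lambda_{d'}^3\Delta\le1$. Then $\sqrt\Delta\,\Lambda_{d'}^{-3/2}\le C\Delta$, since $\Lambda_{d'+1}\le2\Lambda_{d'}$. We may therefore use step 2a. Write $\Lambda=\Lambda_d$.

Fix $\epsilon$ so small that $(1+t^2)e^{12\epsilon|t|^\alpha}\varrho(t)$ is bounded and integrable, and $G=e^{48\epsilon(1+S^2)}$ lies in $L^3$. Put $G_l=e^{48\epsilon_l(1+S^2)}$, so that $\prod_lG_l\le G$.

Subadditivity of $m\mapsto\Lambda_m$ gives $\Lambda_{m_l}\ge2^{-l}\Lambda/6$. Hence
$$c\,4^{-l}\Lambda\le B_l\le C\Lambda .$$
By (5),
$$W_l^2\le\exp\Big(12\epsilon_l\sum_{i=1}^4|t_i|^\alpha\Big)\prod_{i=2}^4\min\{1,(B_l|t_1-t_i|)^{-4}\}. \tag{11}$$

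*The weights.* Let $\Omega=\Omega_{4(L+1)n}$. When all four arguments are actual measurements, (5) gives $|1-W_l|^2\le CG_l\Lambda^2\Omega^2$. Together with (9) and (11), this yields
$$E[U_l^2\mid z]\le G_l\Theta,\qquad\Theta=C_1\big(1/n+\Lambda^2\Omega^2\big),$$
where $C_1$ does not depend on $l$ or $n_0$.

Since $\Lambda\le\Delta^{-1/3}$, we have $\Lambda^2n\Delta\le(n_0+2)\Delta^{1/3}$ and $L\le C\log(2/\Delta)$. By (8),
$$\|\Theta\|_{3(L+1)}\le C_1/n_0+C(L+1)^2(n_0+2)\Delta^{1/3}\le1/256,$$
provided that $n_0$ is chosen large and then $\Delta$ is small.

*The errors.* For $l\le L$, we have $X_l=\int(t_1-z_0)W_l\,d\widehat M_l$. Its squared conditional mean is at most $G_l\Omega_{4ln}^2$. To bound its variance, expand the product measure in (9) into sixteen terms and use (11). There are three cases.

- If $t_1$ is an actual measurement, the integral is at most $CG_l\Omega_{4ln}^2$.
- If $t_1$ has law $\nu$ and some $t_i$ is an actual measurement, use $(t_1-z_0)^2\le2(t_1-t_i)^2+2\Omega_{4ln}^2$. Since $\int u^2\min\{1,(B_lu)^{-4}\}\,du\le CB_l^{-3}$, the integral is at most $CG_l(B_l^{-3}+\Omega_{4ln}^2)$.
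- If all four variables have law $\nu$, integration over each of $t_2,t_3,t_4$ contributes $C/B_l$. The integral is at most $C(1+S^2)B_l^{-3}$.

Consequently,
$$E[X_l^2\mid z]\le CG_l\Big(\Omega_{4ln}^2+\frac{64^l(1+S^2)}{n\Lambda^3}\Big).$$
This also holds for $l=L+1$, because $E[X_{L+1}^2\mid z]\le\Omega^2+C(1+S^2)/n$ and $64^L\ge\Lambda^3$.

Conditional independence, followed by Hölder's inequality with three equal exponents, now gives
$$E(U_1\cdots U_{l-1}X_l)^2\le C\,256^{-l}\Big(ln\Delta+\frac{64^l}{n\Lambda^3}\Big)\le C\,4^{-l}\sqrt\Delta\,\Lambda^{-3/2}.$$
Summing the $L^2$ norms in (10) proves $E(\widehat z-z_0)^2\le C\sqrt\Delta\,\Lambda^{-3/2}$.

### E.3. Finitely supported attack laws

For $d<2d_0$, the linear estimator suffices. For $d>\Delta^{-1/2}$, use degree $\lfloor\Delta^{-1/2}\rfloor$. We may therefore use step 2b. In that range,
$$h\ge\Delta^{1/4},\qquad L\le C\log(2/h),\qquad L+n+N\le3N .$$
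Put $\xi=\operatorname{dist}(z_0,A)$.

*The weights.* Let $\Gamma_a=e^{\epsilon_l(t-a)^2}$ and $\Gamma=\prod_a\Gamma_a$. Each factor $1-\phi_l(t-a)$ lies in $[1-\Gamma_a,1]$, so its modulus is at most $\Gamma_a$. If the product of these factors is negative, then one factor has modulus at most $\Gamma_a-1$, and the product has modulus at most $\Gamma-1$. Thus the product always lies in $[1-\Gamma,\Gamma]$. Together with a telescoping expansion of $\Phi_l$ and (5), this gives
$$|1-\Phi_l(t)|\le\Gamma,\qquad|\Phi_l(t)|\le\Gamma\min\big\{1,\ |A|\,(B_l\operatorname{dist}(t,A))^{-2}\big\}.$$
Also $\Phi_l=1$ on $A$, so $X_l=0$ whenever $l\le L$ and $Y_{l-1}$ is attacked.

Put $G_l=e^{C_A\epsilon_l(1+S^2)}$, with a suitable $C_A$ depending only on $A$. For $l\le L$,
$$X_l^2\le G_l\Omega_l^2,\qquad E[U_l^2\mid z]\le G_l\Big(p+q\min\big\{1,\ |A|^2(B_l\operatorname{dist}(Z_{l-1},A))^{-4}\big\}\Big).$$
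The last bracket never exceeds one. Since $B_l\ge c/(hl^2)$, it is at most $\bar p$ when $\Omega_L\le h$ and $\xi\ge Chl^2$. Hence, for $0\le l\le L$,
$$E[U_1^2\cdots U_l^2\mid z]\le G_1\cdots G_l\Big(\bar p^{\,l}+Ce^{-c\sqrt{\xi/h}}+\mathbf 1\{\Omega_L>h\}\Big). \tag{12}$$

Let $G$ denote $\prod_lG_l$ times a fixed power of $1+S$. Fix $\epsilon$ small. Conditional Cauchy–Schwarz and (8) give
$$E[G\,\Omega_m^k\mid z_0]\le Ce^{z_0^2/4}(m\Delta)^{k/2},\qquad k=0,2,4. \tag{13}$$
Because $A$ is finite and $z_0$ is standard normal,
$$E[e^{z_0^2/4}\xi^k]\le C,\qquad E\big[e^{z_0^2/4}\xi^ke^{-c\sqrt{\xi/h}}\big]\le Ch^{k+1},\qquad k=0,2. \tag{14}$$
By (8), $\Pr(\Omega_L>h)\le C_r(L\sqrt\Delta)^{r/2}$ for every fixed $r$. By Cauchy–Schwarz, the indicator in (12) therefore contributes $O(\Delta^2)$ to each expectation below.

*The first $L$ terms.* Equations (12)–(14) yield
$$E(U_1\cdots U_{l-1}X_l)^2\le Cl\Delta(\bar p^{\,l}+h)+C\Delta^2 .$$
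The sum of the corresponding $L^2$ norms is at most
$$C\sqrt\Delta\,(1+L^{3/2}\sqrt h)+CL\Delta\le C\sqrt\Delta .$$

*The last term.* Let $e=\overline Y_{I'}-z_0$. Given $z$, the observations involved are independent and bounded by $C(1+S)$. Therefore
$$E[e^k\mid z]\le C\big(\Omega_{3N}^k+(1+S)^k\Delta^{k/4}\big),\qquad k=2,4 .$$
Now condition also on $\overline Y_{I'}$, and let $\Xi$ denote a constant times a fixed power of $1+S$. Since $\psi(u)-u$ is divisible by $u^2$, the conditional mean of $F-z_0$ has modulus at most
$$\Omega_{L+n}+\Xi\,(\Omega_{L+n}+|e|)^2 .$$
Since $\psi$ vanishes on $A-A$, we have, for $a\in A$ and $j\in I$,
$$|\psi(a-\overline Y_{I'})|\le\Xi\,(\xi+|e|),\qquad|\psi(Z_j-\overline Y_{I'})|\le\Xi\,(\Omega_{L+n}+|e|).$$
Using (9) and then averaging over $\overline Y_{I'}$, we obtain
$$E[X_{L+1}^2\mid z]\le\Xi\Big(\Omega_{L+n}^2+\Omega_{3N}^4+\Delta+\frac{\xi^2+\Omega_{3N}^2+\sqrt\Delta}n\Big).$$
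Combine this with (12)–(14) and $\bar p^L\le h^3$. The result is
$$E(U_1\cdots U_LX_{L+1})^2\le Ch\Big((L+n)\Delta+\frac{h^2+\sqrt\Delta}n\Big)+C\Delta^2\le C(\Delta+h^2\sqrt\Delta).$$
Since $h^2=1/d$, identity (10) completes the proof of Theorem 4.2.

### E.4. The unrestricted filter

Let $\nu$ be any law satisfying (H3). Put $N=\lceil\Delta^{-1/6}\rceil$ and $h=\Delta^{1/3}$. For $0\le j<N$, let $\mathcal I_j=[Y_j-2h,Y_j+2h]$. Call $j$ *confirmed* if
$$N^{-1}\#\{0\le i<N:Y_i\in\mathcal I_j\}-p\,\nu(\mathcal I_j)\ge q/2 .$$
Let $\widehat z=Y_j$ for the least confirmed $j$, and let $\widehat z=0$ if there is none.

Consider the event $\mathcal G$ on which $\Omega_N\le h$ and, for every interval $\mathcal I\subset\mathbb R$,
$$\big|N^{-1}\#\{0\le i<N:\lambda_{-i}=1,\ w_{-i}\in\mathcal I\}-p\,\nu(\mathcal I)\big|\le q/4 .$$
The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $N$ independent, identically distributed variables deviates uniformly by more than $t$ with probability at most $2e^{-2Nt^2}$. Apply it to the variables equal to $w_{-i}$ when $\lambda_{-i}=1$ and to $+\infty$ otherwise. With (8), it shows that $\Pr(\mathcal G^c)=O(\Delta^r)$ for every $r$. Since $E(\widehat z-z_0)^4\le CN$, the event $\mathcal G^c$ contributes $O(\Delta)$ to the mean squared error.

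On $\mathcal G$, at least $3qN/4$ observations are unattacked, and they lie within $2h$ of one another. Hence every unattacked index is confirmed. Conversely, if $|Y_j-z_0|>3h$, then $\mathcal I_j$ contains no unattacked observation, so $j$ is not confirmed.

Let $\tau$ be the least unattacked index. On $\mathcal G$,
$$(\widehat z-z_0)^2\le(Z_\tau-z_0)^2+9h^2\sum_{j<\tau}\mathbf 1\{|w_{-j}-z_0|\le3h\}.$$
The variable $\tau$ is geometric and independent of $z$ and $w$, and $z_0$ has a bounded density. The right side therefore has expectation at most $C(\Delta+h^3)\le C\Delta$. This completes Theorem 4.1(a). ∎

## References

[1] R. Caballero-Águila, J. Linares-Pérez, Quadratic estimation for stochastic systems in the presence of random parameter matrices, time-correlated additive noise and deception attacks, *J. Franklin Inst.* (2023), doi:10.1016/j.jfranklin.2023.08.033; arXiv:2408.13224.

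[2] A. De Santis, A. Germani, M. Raimondi, Optimal quadratic filtering of linear discrete-time non-Gaussian systems, *IEEE Trans. Autom. Control* 40 (1995) 1274–1278.

[3] F. Carravetta, A. Germani, M. Raimondi, Polynomial filtering for linear discrete time non-Gaussian systems, *SIAM J. Control Optim.* 34 (1996) 1666–1690.

[4] S. Nakamori, R. Caballero-Águila, A. Hermoso-Carazo, J. Linares-Pérez, Polynomial estimation of signals from uncertain observations using covariance information, *Proc. ICINCO*, 2004.

[5] F. Cacace, F. Conte, A. Germani, G. Palombo, Feedback quadratic filtering, *Automatica* 82 (2017) 158–164.

[6] J. Kallsen, I. Richert, Filtering of partially observed polynomial processes in discrete and continuous time, arXiv:2503.05588.

[7] P. Ruckdeschel, B. Spangl, D. Pupashenko, Robust Kalman tracking and smoothing with propagating and non-propagating outliers, arXiv:1204.3358.

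[8] S. Chen, F. Koehler, A. Moitra, M. Yau, Kalman filtering with adversarial corruptions, arXiv:2111.06395.

[9] W. Alghamdi, F.P. Calmon, Polynomial approximations of conditional expectations in scalar Gaussian channels, *Proc. IEEE ISIT*, 2021.

[10] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* 50 (2022) 1833–1858.

[11] A.M. Kagan, Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments, *Probl. Inf. Transm.* 12 (1976).

[12] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948) 293–325.

[13] B.Z. Bobrovsky, E. Mayer-Wolf, M. Zakai, Some classes of global Cramér–Rao bounds, *Ann. Statist.* 15 (1987) 1421–1438.

[14] P. Nevai, V. Totik, Weighted polynomial inequalities, *Constr. Approx.* 2 (1986) 113–127.

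[15] D.S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, *Surv. Approx. Theory* 3 (2007) 1–105.

[16] P. Bizeul, B. Klartag, Polynomial approximation in $L^2$ of the double exponential via complex analysis, arXiv:2502.07448.

[17] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990) 1269–1283.
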